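# Integrating Big Data and Survey Data through Non-Unique Keys: The Efficiency Bound for the Median and an $n^{2/3}$ Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Big data can make a survey median more precise when we know which survey units appear in the big data. We determine how much of this gain survives when the linkage key is correctly recorded but not unique, and no model is assumed for false links, big-data selection or big-data measurement error. We consider Poisson surveys with size of order $m$ from populations with size of order $n$, where $m/n\to0$, boundedly many units share a key, and only the two files are observed. Under regularity conditions, we find the exact local asymptotic minimax variance for any quantile and construct an estimator that attains it. If $m=O(n^{2/3})$, the bound equals the survey-only variance, even when every link happens to be correct. Larger surveys can check and correct their links by counting sampled units that share a key. With equal sampling probabilities, at most one record per key and independently occurring false links, the gain is complete below a critical order of the false-link rate and zero above it. This order rises through $m^{-1/2},m^{-1/4},m^{-1/6},\ldots$ as $m$ passes $n^{2/3},n^{4/5},n^{6/7},\ldots$, for as many steps as the number of units per key allows.

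## 1 Introduction

Statistical offices would like to use administrative and commercial records to reduce the size of their surveys. Kim and Tam [1] showed how to do this for means without modelling selection into the big data. Covey [2] used their weights to obtain a median with a smaller asymptotic variance than the survey median of Kuk [3]. His result requires exact big-data values and known membership of survey units in the big data, and he asked what happens when either requirement fails. The two questions belong together, since an exact continuous value would itself serve as a linkage key.

Several estimators allow for imperfect linkage. Breidt, Opsomer and Huang [4] study difference estimators, which lose their exact unbiasedness. Zhang [5] gives regression estimators whose consistency holds by construction or can be tested, and Dasylva [6] uses a clerical review sample. Morikawa and Kim [7] derive efficiency bounds for data integration when the overlap is observed. The linkage structure closest to ours is that of Ferman and Finamor [8], who obtain unbiased treatment effects from non-unique keys in randomised experiments. There, every randomised unit is observed. In a survey, the other units that share a record's key are usually unsampled, so we do not know which records are ambiguous.

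To our knowledge, this paper gives the first bound over all estimators for that problem. Section 2 constructs an integrated quantile for Poisson surveys linked by correct but non-unique keys. Section 3 shows that its confidence interval has uniform asymptotic coverage when the sampling fraction vanishes and boundedly many units share a key. Section 4 contains the main result: under further regularity conditions the estimator is locally asymptotically minimax, and its variance has an explicit formula with a sequence of phase transitions. Section 5 concludes, and the proofs are in the appendix in Section 7.

We borrow two ideas from the problem of estimating the number of classes in a population. Our correction for false links extends the alternating series of Goodman [9]. Our lower bound uses populations that agree in their low-order collision moments, as in Raskhodnikova et al. [10]; see also Polyanskiy and Wu [11].

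## 2 Integrated Estimation

A key, such as name and date of birth, divides the population into $n$ independent *blocks* with common distribution $P$. A block has $N\ge0$ units with marks $Y_1,\ldots,Y_N$, listed in random order. The mark $Y_i$ contains the study variable $X_i$, a relative sampling rate $\rho_i$, and anything else the survey collects. The block also has big-data content $B$, consisting of $M=M(B)$ records. Marks and contents take values in standard Borel spaces.

Each record belongs to a different unit of its block, so

$$N\ge M. \tag{1}$$

We do not know which units these are, and we assume no relationship between their marks and the recorded values.

Given the population, units enter the survey independently with probabilities $\pi_i=\pi\rho_i$. Let $\alpha_i$ be the inclusion indicator, $d_i=\pi_i^{-1}$, $w_i=\alpha_id_i$ and $m=n\pi$. In each block we observe only $B$ and the marks of the sampled units. We write $Q_P$ for the distribution of this observation.

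Fix $p\in(0,1)$, with $p=0.5$ for the median, and put

$$\psi_i(x)=I(X_i\le x)-p,\qquad \Psi_P(x)=\mathbb E_P\sum_{i=1}^N\psi_i(x),\qquad T(x)=\sum_{i=1}^Nw_i\psi_i(x).$$

The target is the superpopulation quantile $\theta(P)=\inf\{x:\Psi_P(x)\ge0\}$. The survey quantile replaces $\Psi_P$ by the average of $T$ over blocks.

To use the big data, we need an observable quantity whose mean is known from (1) alone. Let $e_k(w)=\sum_{|S|=k}\prod_{i\in S}w_i$, where $S$ ranges over subsets of the block. Only sampled units contribute to this sum. For $M\ge1$, define

$$a_0=M,\qquad a_1=-1,\qquad a_k=(-1)^{k-M-1}\binom{k-2}{M-1}\quad(k\ge2),$$

so that $a_k=0$ for $2\le k\le M$. For $M=0$, set every $a_k$ to zero. Let

$$U_r=\sum_{k=0}^{r-1}a_ke_k(w).$$

**Proposition 2.1**
*For any fixed block satisfying (1), any positive inclusion probabilities and any $r\ge1$, the design expectation satisfies*

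$$|\mathbb E[U_r]|\le2^{r-1}\binom Nr=2^{r-1}\mathbb E[e_r(w)].$$

*In particular, the untruncated series has design mean exactly zero.*

When $M=1$, the untruncated series is Goodman's product $\prod_i(1-w_i)$. When also $N=1$, adding $\psi_1(x)(1-w_1)$ to $T(x)$ gives the unit a weight of one, which is the construction in [2].

We now take $\pi=\pi_n\to0$ and fix an integer $r\ge1$ such that

$$\omega=n\pi^{2r-1}\to\infty. \tag{2}$$

Divide the possible values of $B$ into $J$ fixed *strata*, with $M$ constant on each. Take a nested sequence of finite partitions that refine the strata and generate the $\sigma$-field of $B$. We use a partition whose index tends to infinity with $n$ and which has $O(\log\omega)$ *cells*. Fix any $\tau>0$.

Set aside $n_0=\lceil n\omega^{-1/4}\rceil$ blocks as a pilot, and let $\tilde\theta$ be their survey quantile. For each cell $c$ and stratum $t$, let $\hat G_c$, $\hat\Lambda_c$ and $\hat D_t$ be the pilot averages of

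$$I(B\in c)\,\pi\sum_iw_i^2\psi_i(\tilde\theta),\qquad I(B\in c)\,\pi\sum_{k=1}^{r-1}a_k^2e_k(w^2),\qquad I(B\in t)\sqrt m\,e_r(w),$$

respectively. A stratum is *retained* if $r\ge2$, $M\ge1$ and $\hat D_t\le\tau$. Put $\hat\beta=\hat G_c/\hat\Lambda_c$ on cells of retained strata, with $0/0=0$, and put $\hat\beta=0$ elsewhere. Then $|\hat\beta|\le1$.

With sums running over the other $n_1=n-n_0$ blocks, define

$$\hat\Psi(x)=\frac1{n_1}\sum\{T(x)+\hat\beta(B)U_r\},\qquad \hat\theta(v)=\inf\{x:\sqrt m\,\hat\Psi(x)\ge v\},$$

$$\hat\sigma^2=\frac m{n_1^2}\sum\{T(\tilde\theta)+\hat\beta(B)U_r\}^2,\qquad \hat\kappa=\frac{2^{r-1}\sqrt m}{n_1}\sum|\hat\beta(B)|e_r(w).$$

The *integrated quantile* is $\hat\theta=\hat\theta(0)$. It is a survey quantile evaluated at a corrected probability level. Following Woodruff [12], we invert $\hat\Psi$ to obtain the interval

$$\mathrm{CI}=[\hat\theta(-z\hat\sigma-\hat\kappa),\ \hat\theta(z\hat\sigma+\hat\kappa)],$$

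where $z$ is the standard normal $(1-\gamma/2)$-quantile. The term $\hat\kappa$ allows for the truncation bias.

## 3 Uniform Validity

For an integer $K\ge2$, let $\mathcal P_K$ contain every block distribution for which $M\le N\le K$, $K^{-1}\le\rho_i\le K$, $P(M=0<N)\ge K^{-1}$, and $\Psi_P$ is continuous. Writing $\psi_i=\psi_i(\theta(P))$, define

$$A_P=\mathbb E_P\sum_i\frac{\psi_i^2}{\rho_i},\qquad G_P(b)=\mathbb E_P\Big[\sum_i\frac{\psi_i}{\rho_i}\Bigm|B=b\Big],$$

$$\Lambda_P(b)=\sum_{k=1}^{r-1}a_k^2\pi^{1-k}\,\mathbb E_P[e_k(1/\rho)\mid B=b].$$

**Theorem 3.1**
*Assume that $\pi\to0$ and that (2) holds. Then for every $K$,*

$$\liminf_{n\to\infty}\inf_{P\in\mathcal P_K}\Pr\nolimits_P(\theta(P)\in\mathrm{CI})\ge1-\gamma.$$

*Moreover, $\hat\sigma^2\le A_P+o_p(1)$ and $\hat\kappa\le2^{r-1}J\tau+o_p(1)$, uniformly over $\mathcal P_K$.*

The procedure does not use $K$, and false links may be frequent and may depend on the study variable. Since $A_P$ is the variance term for the survey alone, integration never increases that term asymptotically. The bias allowance can be made small through $\tau$. The condition on $P(M=0<N)$ says that the big data miss a positive share of the keys, which keeps the variance away from zero.

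## 4 The Efficiency Bound and Its Thresholds

We let the block distribution $P_n$ depend on $n$, so that the false-link rate can be compared with the sampling fraction. A subscript $n$ refers to $P_n$, and $\theta_n=\theta(P_n)$. Risk is assessed over distributions that the data cannot separate perfectly from $P_n$:

$$\mathcal N_n(\Gamma)=\{P\in\mathcal P_{K+1}:nH^2(Q_P,Q_{P_n})\le\Gamma\},\qquad H^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2.$$

Let $\ell\ge0$ be any bounded, continuous, even loss that is nondecreasing on $[0,\infty)$, and write $M'=\max(M,1)$.

**Theorem 4.1**
*Take as given the assumptions of Theorem 3.1, and assume that:*

a) *$P_n\in\mathcal P_K$, the distribution $\nu$ of $B$ does not depend on $n$, and every stratum has positive probability.*

b) *Each stratum has a nonincreasing sequence $\varepsilon_k\ge0$, which may depend on $n$, with $\varepsilon_k=1$ for $k\le M'$ and $\varepsilon_k=0$ for $k>K$. For a probability kernel $\mu_b$, a constant $C_0$ and all $k\ge M'$, the measure $P_n(N=k,(Y_1,\ldots,Y_k)\in\cdot\mid B=b)$ has a $\mu_b^k$-density $g_k$ with $\varepsilon_k/C_0\le g_k\le C_0\varepsilon_k$.*

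c) *For some $\lambda>0$ and every $u$, $\sqrt m\,\Psi_n(\theta_n+u/\sqrt m)\to\lambda u$.*

d) *Each stratum with $M\ge1$ is either usable, meaning $\sqrt m\,\varepsilon_r\to0$, or unusable, meaning $\sqrt m\,\varepsilon_r\to\infty$.*

e) *$A_n\to A$, and $G_n\to G$ and $\Lambda_n\to\Lambda\in(0,\infty]$ almost everywhere on the union $\mathcal U$ of the usable strata.*

*Define*

$$V^A=\frac A{\lambda^2},\qquad V^*=V^A-\frac1{\lambda^2}\int_{\mathcal U}\frac{G^2}{\Lambda}\,d\nu. \tag{3}$$

*(i) For every $\Gamma$, along every sequence of distributions $P\in\mathcal N_n(\Gamma)$,*

$$\sqrt m(\hat\theta-\theta(P))\Rightarrow N(0,V^*),\qquad \sqrt m\,\mathrm{length}(\mathrm{CI})\xrightarrow{p}2z\sqrt{V^*}.$$

*(ii) Suppose that $n\pi^{2r+1}$ is bounded, or that no stratum is unusable. Then every estimator sequence $\check\theta_n$ satisfies*

$$\lim_{\Gamma\to\infty}\liminf_{n\to\infty}\sup_{P\in\mathcal N_n(\Gamma)}\mathbb E_P\,\ell\big(\sqrt m(\check\theta_n-\theta(P))\big)\ge\int\ell\,dN(0,V^*).$$

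*(iii) If the neighbourhoods are enlarged by dropping (1), so that links may be missed, the same inequality holds with $V^A$ in place of $V^*$, without the extra condition in (ii).*

Here $V^A$ is the asymptotic variance of the survey quantile. Every sampling fraction $\pi=n^{-a}$ with $0<a<1$ has exactly one $r$ for which (2) holds and $n\pi^{2r+1}$ is bounded. With that choice, parts (i) and (ii) match. The estimator does not need to know $G$, $\Lambda$ or which strata are usable.

The reason for the thresholds is as follows. Altering a fraction $m^{-1/2}$ of the blocks can move the quantile by a standard error. It changes the expected number of sampled $k$-tuples sharing a key by about

$$m^{-1/2}n\pi^k=(n\pi^{2k-1})^{1/2}.$$

The survey can therefore detect such an alteration through $k$-tuples only when $k\le r$. If blocks with at least $r$ units are more common than $m^{-1/2}$, they can be rearranged so that the evidence of false links lies entirely in larger tuples, which the survey almost never sees.

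**Corollary 4.1**
*Assume that $\pi\to0$, $m\to\infty$, and a)–e) hold for the value of $r$ indicated.*

*(i) If $m=O(n^{2/3})$ and $r=1$, the efficiency bound is $V^A$. This includes the case where $N=M$ in every block that has a record.*

*Now assume also that $\rho_i=1$ and $M\le1$, and that $\varepsilon_k=\varepsilon^{k-1}$ for $1\le k\le K$ when $M=1$. Suppose that $P_n(X_1\le\theta_n\mid B=b,N=1)-p\to G_0(b)$ when $M=1$, and put $V^{DI}=V^A-\mathbb E[MG_0(B)^2]/\lambda^2$.*

*(ii) If $2\le r\le K$ and $n^{(2r-2)/(2r-1)}\ll m=O(n^{2r/(2r+1)})$, the efficiency bound is*

$$V^{DI}\ \text{ if }\ \varepsilon\ll m^{-1/(2r-2)},\qquad\qquad V^A\ \text{ if }\ \varepsilon\gg m^{-1/(2r-2)}.$$

*(iii) If $m\gg n^{2K/(2K+1)}$ and $r=K+1$, the efficiency bound is $V^{DI}$ if $\varepsilon\ll\pi$ and $V^A$ if $\varepsilon\gg\pi$.*

The pattern $\varepsilon_k=\varepsilon^{k-1}$ arises when each of $K-1$ possible namesakes of a record's owner is present independently with probability $\varepsilon\le1/2$. The variance $V^{DI}$ is that of the best difference estimator under perfect linkage. For the median with exact big-data values, $G_0^2=1/4$, and $V^{DI}$ is the small-sampling-fraction form of the variance in [2].

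The results have three practical implications. First, below the $n^{2/3}$ threshold, any local minimax gain must come from outside knowledge about the linkage. This is a relevant scale, since $n^{2/3}=90{,}000$ when $n$ is 27 million, although the theorem identifies only its order.

Second, treating every link as correct can produce a bias of order $\varepsilon$, which is negligible only if $\varepsilon\ll m^{-1/2}$. Once $m\gg n^{4/5}$, our estimator remains fully efficient at polynomially larger false-link rates.

Third, a stratum with $M\ge r$ is never usable. Linking by address, for example, requires $m\gg n^{2M/(2M+1)}$ before dwellings with $M$ records can contribute.

Assumptions a)–e) describe only the point at which efficiency is evaluated. The other members of $\mathcal N_n(\Gamma)$ need not satisfy them. Assumption b) says that larger blocks are not much more common than smaller ones, and that marks do not reveal the block size. Assumption c) is the usual positive-density condition, with $\lambda$ equal to the limit of $\mathbb E[N]$ times the density at the quantile. Assumption d) omits the boundary case in which $\sqrt m\,\varepsilon_r$ has a finite positive limit, and e) ensures that the variance has a limit.

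The lower bound is local minimax. An estimator that trusts the links can do better at a particular $P_n$, at the cost of doing no better in the worst case nearby.

## 5 Conclusion

For Poisson surveys with vanishing sampling fractions and bounded blocks, we have found the efficiency bound for quantiles under false links and unrestricted big-data measurement error, together with an estimator that attains it. In this setting, that answers the first two questions of [2]. Measurement error acts through $G$. False links act through $\Lambda$ and, more abruptly, through the set of usable strata.

We have not treated the boundary case in d), fixed sampling fractions, or additional frame information such as a known population size. It would also be useful to know how much clerical review is needed to restore the gain below the $n^{2/3}$ threshold.

## 7 Appendix

The letter $C$ denotes constants that do not depend on $n$, $b$ or the member of $\mathcal P_K$ under consideration. Note that $m\ge\omega$ and $\pi^{1-2r}=n/\omega$.

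*Proof of Proposition 2.1.*

The case $M=0$ is trivial. Otherwise let $\varphi(j)=\max(M-j,0)$, with $k$th forward difference $\varphi^{[k]}$. We have $|\varphi^{[1]}|\le1$ and $\varphi^{[2]}(j)=I(j=M-1)$. Hence $\varphi^{[k]}(0)=a_k$ and $|\varphi^{[r]}|\le2^{r-1}$. Newton's formula gives, for every $N\ge0$,

$$\sum_{k\ge0}a_k\binom Nk=\max(M-N,0), \tag{4}$$

and its remainder form is

$$\varphi(N)-\sum_{k<r}a_k\binom Nk=\sum_{j=0}^{N-r}\binom{N-1-j}{r-1}\varphi^{[r]}(j).$$

The binomial coefficients on the right sum to $\binom Nr$. The result follows because $\mathbb E[e_k(w)]=\binom Nk$, and $\varphi(N)=0$ by (1). ∎

**Lemma 7.1**
*Let $P\in\mathcal P_K$ and $|\beta(b)|\le1$, with $\beta=0$ if $M=0$ or $r=1$. Define*

$$R_P(\beta)=\mathbb E\Big[\sum_i\frac{(\psi_i-\beta)^2}{\rho_i}+\beta^2\sum_{k=2}^{r-1}a_k^2\pi^{1-k}e_k(1/\rho)\Big]=A_P-2\mathbb E[\beta G_P]+\mathbb E[\beta^2\Lambda_P]. \tag{5}$$

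*Then $R_P(\beta)\ge C^{-1}$ and $\pi\mathbb E[(T(\theta(P))+\beta U_r)^2]=(1+O(\sqrt\pi))R_P(\beta)$.*

*Proof.*

Blocks with $M=0<N$ give the lower bound. Write $T(\theta(P))+\beta U_r=\sum_Sc_Sw_S$, where $w_S$ and $d_S$ denote products over $S$. The coefficients are $c_\emptyset=\beta M$, $c_{\{i\}}=\psi_i-\beta$, and $c_S=\beta a_{|S|}$ for $2\le|S|<r$.

Given the block, $\mathbb E[w_Sw_{S'}]=d_{S\cap S'}$. For $S\ne S'$ this is at most $\sqrt{K\pi\,d_Sd_{S'}}$. There are at most $2^K$ subsets, so the conditional second moment is $(1+O(\sqrt\pi))\sum_Sc_S^2d_S$. After multiplying by $\pi$ and taking expectations, the empty set contributes $O(\pi)$ and the other sets give (5). ∎

**Lemma 7.2**
*Let $0\le W\le v$ be a function of one observed block, and let $\bar W$ be the average of $j$ independent copies. Then*

$$\mathbb E\big(\sqrt{\bar W}-\sqrt{\mathbb EW}\big)^2\le v/j,\qquad \big|\sqrt{\mathbb E_PW}-\sqrt{\mathbb E_{P'}W}\big|\le\sqrt v\,H(Q_P,Q_{P'}). \tag{6}$$

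*Also, if $u,u'\ge0$, $|x|\le u^2$, $|x'|\le u'^2$, and $|x-x'|,|u-u'|\le\delta\le1$, then with $0/0=0$,*

$$|x/u-x'/u'|\le4\sqrt\delta. \tag{7}$$

*Proof.*

The first bound follows from $(\sqrt{\bar W}-\sqrt{\mathbb EW})^2\le(\bar W-\mathbb EW)^2/\mathbb EW$ and $\operatorname{Var}W\le v\mathbb EW$. The second is the triangle inequality in $L^2$.

For (7), suppose that $u\ge u'$. If $u\le2\sqrt\delta$, both ratios are at most $2\sqrt\delta$ in absolute value. Otherwise their difference is at most $\delta/u+\delta u'/u\le2\sqrt\delta$. ∎

For each cell $c$ and stratum $t$, write

$$G_c=\mathbb E_P[G_PI(B\in c)],\qquad \Lambda_c=\mathbb E_P[\Lambda_PI(B\in c)],\qquad D_t=\sqrt m\,\mathbb E_P\Big[\binom NrI(B\in t)\Big].$$

Let $\Phi_P(E)=\mathbb E_P\sum_iI(X_i\in E)$. The variable $\sum_iw_iI(X_i\in E)$ has mean $\Phi_P(E)$ and is at most $C/\pi$, so

$$\pi\,\mathbb E_P[(T(x)-T(x'))^2]\le C|\Psi_P(x)-\Psi_P(x')|. \tag{8}$$

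**Lemma 7.3**
*Along any sequence of distributions $P\in\mathcal P_K$, we have $\Psi_P(\tilde\theta)=o_p(1)$, $\sqrt{\hat D_t}-\sqrt{D_t}=o_p(1)$, and*

$$R_P(\hat\beta)=A_P-\sum_{c\text{ in retained strata}}G_c^2/\Lambda_c+o_p(1).$$

*Proof.*

Choose $x_\pm$ with $\Psi_P(x_\pm)=\pm\omega^{-1/4}$. The pilot averages of $T(x_\pm)$ have variance at most $C/(n_0\pi)\le C\omega^{-3/4}$. Hence $x_-\le\tilde\theta\le x_+$ with probability tending to one.

The summands of $\hat D_t$ are at most $C\sqrt m\,\pi^{-r}=Cn/\sqrt\omega$, so (6) gives the second claim.

The summands of $\hat\Lambda_c$ are at most $Cn/\omega$, so $\sqrt{\hat\Lambda_c}$ estimates $\sqrt{\Lambda_c}$ with mean squared error $O(\omega^{-3/4})$. The same bound holds for $\hat G_c$ as an estimator of $G_c$ if $\tilde\theta$ is replaced by $\theta(P)$. When $x_-\le\tilde\theta\le x_+$, the total effect of this replacement over all cells is at most the pilot average of $\pi\sum_iw_i^2I(x_-\le X_i\le x_+)$. That average has mean $O(\omega^{-1/4})$.

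Put $\delta=\omega^{-1/8}$. By Markov's inequality and a union bound, with probability tending to one every cell satisfies $|\hat G_c-G_c|\le\delta$ and $|\sqrt{\hat\Lambda_c}-\sqrt{\Lambda_c}|\le\delta$. In retained strata $|G_c|\le\Lambda_c$ and $|\hat G_c|\le\hat\Lambda_c$, so (7) gives

$$\big|\sqrt{\Lambda_c}\,\hat\beta_c-G_c/\sqrt{\Lambda_c}\big|\le\delta+4\sqrt\delta.$$

Completing the square in (5) leaves a remainder of $O(\delta\log\omega)=o(1)$. ∎

*Proof of Theorem 3.1.*

It suffices to argue along an arbitrary sequence $P\in\mathcal P_K$. Condition on the pilot, and put $\theta=\theta(P)$ and $\xi=T(\theta)+\hat\beta U_r$. Proposition 2.1 and Lemma 7.3 give

$$\sqrt m\,|\mathbb E\xi|\le\kappa:=2^{r-1}\sqrt m\,\mathbb E\Big[|\hat\beta|\binom Nr\Big]\le2^{r-1}\sum_{t\text{ retained}}D_t\le2^{r-1}J\tau+o_p(1). \tag{9}$$

The summands of $\hat\kappa$ are at most $Cn/\sqrt\omega$, so (6) gives $\hat\kappa=\kappa+o_p(1)$.

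We have $|\xi|\le C\pi^{-r}$ and $|\mathbb E\xi|\le C$. Lemma 7.1 therefore gives $\pi\operatorname{Var}\xi=(1+o(1))R_P(\hat\beta)$, which is bounded below. The Berry–Esseen bound for the average of $n_1$ copies of $\xi$ is at most $C\pi^{-r}\sqrt{\pi/n}=C\omega^{-1/2}$. Thus

$$\frac{\sqrt m(\hat\Psi(\theta)-\mathbb E\xi)}{\sqrt{R_P(\hat\beta)}}\Rightarrow N(0,1). \tag{10}$$

Let $\tilde\xi=T(\tilde\theta)+\hat\beta U_r$. By (8) and Lemma 7.3, $\pi\mathbb E(\tilde\xi-\xi)^2=o_p(1)$. Apply (6) to $W=\pi\tilde\xi^2\le Cn/\omega$. Together with Lemmas 7.1 and 7.3, this gives

$$\hat\sigma^2=R_P(\hat\beta)+o_p(1)\le A_P+o_p(1). \tag{11}$$

Since $\hat\Psi$ is nondecreasing, $\mathrm{CI}$ contains $\theta$ whenever $\sqrt m|\hat\Psi(\theta)|<z\hat\sigma+\hat\kappa$. Coverage now follows from (9)–(11). ∎

In the rest of the appendix, write $\sigma^2=\lambda^2V^*$. Since $G_n^2/\Lambda_n\le|G_n|\le C$ on $\mathcal U$, dominated convergence gives

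$$A_n-\int_{\mathcal U}G_n^2/\Lambda_n\,d\nu\to\sigma^2. \tag{12}$$

The left side is $R_n(\beta)$ for $\beta=I(b\in\mathcal U)G_n/\Lambda_n$, so $\sigma^2>0$ by Lemma 7.1.

*Proof of Theorem 4.1 (i).*

Take any sequence $P\in\mathcal N_n(\Gamma)$, and put $\theta=\theta(P)$. By (6), $|\sqrt{\Phi_P(E)}-\sqrt{\Phi_n(E)}|\le Cm^{-1/2}$ for all $E$. Hence $\sup_x|\Psi_P(x)-\Psi_n(x)|=O(m^{-1/2})$, and c) gives $\theta-\theta_n=O(m^{-1/2})$.

The convergence in c) is locally uniform by monotonicity. On intervals within $O(m^{-1/2})$ of $\theta_n$, the measures $\Phi_P$ and $\Phi_n$ therefore differ by $O(m^{-3/4})$. It follows that $\sqrt m\,\Psi_P(\theta+u/\sqrt m)\to\lambda u$. By (8) and monotonicity,

$$\sqrt m\{\hat\Psi(\theta+u/\sqrt m)-\hat\Psi(\theta)\}=\lambda u+o_p(1), \tag{13}$$

locally uniformly in $u$.

Under $P_n$, $D_t$ has exact order $\sqrt m\,\varepsilon_r$ when $M\ge1$. By (6), $\sqrt{D_t}$ changes by $O(\omega^{-1/4})$ when $P_n$ is replaced by $P$. Lemma 7.3 then shows that the retained strata are exactly the usable ones with probability tending to one. By (9), $\kappa$ and $\hat\kappa$ are $o_p(1)$.

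Similarly, (6) shows that replacing $P_n$ by $P$ changes each $\sqrt{\Lambda_c}$ by $O(\omega^{-1/2})$. It changes $A_P$ and each $G_c$ by $O(m^{-1/2})$. To see this, apply (6) to $W=\pi\sum_iw_i^2I(X_i\in E,B\in E')$, and note that the interval between $\theta$ and $\theta_n$ has mass $O(m^{-1/2})$. By (7), the sum $\sum_{c\subset\mathcal U}G_c^2/\Lambda_c$ changes by $O(\omega^{-1/4}\log\omega)$.

We next find the limit of this sum under $P_n$, one usable stratum $t$ at a time. By Cauchy–Schwarz, the sum over $c\subset t$ is at most $\int_tG_n^2/\Lambda_n\,d\nu$, which tends to $\int_tG^2/\Lambda\,d\nu$. By b), the values of $\Lambda_n$ on $t$ agree up to a constant factor. So either $\Lambda=\infty$ almost everywhere on $t$ and the limit is zero, or $\Lambda_n$ is uniformly bounded on $t$.

In the second case, refining a partition can only increase the sum. Its lower limit is therefore at least

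$$\int_t\frac{\mathbb E[G\mid\mathcal C]^2}{\mathbb E[\Lambda\mid\mathcal C]}\,d\nu$$

for every fixed partition $\mathcal C$ in our sequence. By martingale convergence, these quantities tend to $\int_tG^2/\Lambda\,d\nu$.

Lemma 7.3 now gives $R_P(\hat\beta)\to\sigma^2$ in probability. By (10) and (11), $\sqrt m\,\hat\Psi(\theta)\Rightarrow N(0,\sigma^2)$ and $\hat\sigma\to\sigma$ in probability. Finally, (13) gives

$$\sqrt m(\hat\theta(v)-\theta)=\{v-\sqrt m\,\hat\Psi(\theta)\}/\lambda+o_p(1)$$

whenever $v=O_p(1)$. Both claims follow. ∎

For the lower bound, fix $b$ and write $\mu=\mu_b$. Given bounded symmetric functions $g_k$ of $k$ marks, $0\le k\le K+1$, define their *transform* by

$$f_k(y)=\sum_{l\ge k}\binom lk\int g_l(y,y')\,\mu^{l-k}(dy'). \tag{14}$$

This map is linear and triangular, so $\|g_k\|\le C\max_{l\ge k}\|f_l\|$ in the supremum norm. The total mass of the family is $f_0$.

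If the $g_k$ are the conditional densities of a block, then $f_k$ is the intensity of its $k$-subsets. Writing $\rho_y=\prod_i\rho(y_i)$, the density of observing exactly $k$ marks $y$ is

$$\begin{aligned}q_k(y)&=\pi^k\rho_y\sum_{l\ge k}\binom lk\int g_l(y,y')\prod_i(1-\pi\rho(y'_i))\,\mu^{l-k}(dy')\\&=\pi^k\rho_y\sum_{l\ge k}\binom lk(-\pi)^{l-k}\int f_l(y,y')\rho_{y'}\,\mu^{l-k}(dy').\end{aligned} \tag{15}$$

The second line follows by expanding the product. The first shows that $q_k=(1+O(\pi))\pi^k\rho_yf_k$. From now on $g_k$ and $f_k$ refer to $P_n$, and b) gives $C^{-1}\varepsilon_k\le f_k\le C\varepsilon_k$ for all $k$.

**Lemma 7.4**
*Prescribe bounded symmetric functions $s_1$ and $s_k$ for $M'<k\le K+1$. There is a symmetric family $(\Delta_k)$, with $\Delta_k=0$ for $0<k<M'$, whose transform $(s_k)$ takes the prescribed values and has $s_0=0$. All these functions are bounded by $C$ times the largest prescribed norm. If $M\ge1$, then*

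$$M\Delta_0=-\int s_1\,d\mu+\sum_{k>M}a_k\int s_k\,d\mu^k. \tag{16}$$

*Proof.*

Solve (14) downwards to obtain $\Delta_k$ for $k>M'$. Then set

$$\chi(y)=\frac1{M'}\Big\{s_1(y)-\sum_{l>M'}l\int\Delta_l(y,y')\,\mu^{l-1}(dy')\Big\},$$

$$\Delta_{M'}(y_1,\ldots,y_{M'})=\sum_i\chi(y_i)-(M'-1)\int\chi\,d\mu.$$

The one-variable marginal of $\Delta_{M'}$ is $\chi$, so the transform at order one is $s_1$. Choose $\Delta_0$ to make the total mass zero. If $M\ge1$, (4) gives

$$\sum_ka_k\int s_k\,d\mu^k=\sum_l\max(M-l,0)\int\Delta_l\,d\mu^l=M\Delta_0,$$

which is (16). ∎

*Proof of Theorem 4.1 (ii).*

We use the following form of the Hájek–Le Cam theorem (Theorem 3.11.5 of [13]). Suppose that experiments indexed by $h\in\mathbb R$ have log likelihood ratios $hZ_n-h^2\sigma^2/2+o_p(1)$ under $h=0$, where $Z_n\Rightarrow N(0,\sigma^2)$. Suppose also that the targets satisfy $\sqrt m(\theta_{n,h}-\theta_{n,0})\to h\dot\theta$. Then, for any estimator sequence, the supremum over finite sets of $h$ of the lower limit of the maximum risk is at least $\int\ell\,dN(0,\dot\theta^2/\sigma^2)$.

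It suffices to prove the bound with $\Gamma$ replaced by an arbitrary sequence $\Gamma_n\to\infty$. Indeed, if (ii) failed, we could choose increasing population indices at which it fails by a fixed margin for $\Gamma=1,2,\ldots$, and these would define such a sequence.

*Step 1: two directions.* Let $\psi$ be evaluated at $\theta_n$, and let $\beta=G_n/\Lambda_n$ on $\mathcal U$ and zero elsewhere. We apply Lemma 7.4 twice, obtaining $(\Delta,s)$ and $(\Delta^\circ,s^\circ)$. The first is the least favourable direction. The second moves the distribution away from the boundary of the model. In every stratum, prescribe

$$s_1=f_1(\psi-\beta)/\rho.$$

The other prescribed functions are zero, except as follows.

- In a usable stratum, where necessarily $M<r$, take $s_k=\beta a_k\pi^{1-k}f_k/\rho_y$ for $M<k<r$.
- In an unusable stratum, put $L=\max(r,M)+1$ and take the constants $s_L=G_n/a_L$, $s_L^\circ=1$ and $s_1^\circ=a_L$. Here $\varepsilon_{L-1}=\varepsilon_r>0$, so $L\le K+1$.
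- In a stratum with $M=0$, take $s_1^\circ=-1$, which gives $\Delta_0^\circ=1$.

The right side of (16) is $-G_n+\beta\Lambda_n=0$ in the first case. In the second it is $-G_n+G_n=0$ for $s$, and $-a_L+a_L=0$ for $s^\circ$. Thus neither direction puts mass on $N<M$.

Choose $\eta=\eta_n\to\infty$ so slowly that $\eta^2=o(\Gamma_n)$, $\eta^3=o(\sqrt m)$, $\eta=o(\sqrt m\,\varepsilon_r)$ in every unusable stratum, and the error in c) tends to zero uniformly for $|u|\le\eta^2$. Define $P_{n,h}$ by keeping $\nu$ and using the conditional densities

$$g_k+m^{-1/2}(\eta\Delta_k^\circ+h\Delta_k).$$

*Step 2: these are distributions.* In a usable stratum, $\Lambda_n\ge C^{-1}\pi^{1-k}\varepsilon_k$ for $M<k<r$, and $|\beta|\le\min(1,C/\Lambda_n)$. For those $k$,

$$\|s_k\|\le C\min(1,\pi^{1-k}\varepsilon_k). \tag{17}$$

Hence all the $s_k$ and $s_k^\circ$ are uniformly bounded in every stratum. Call the order $k=L$ in an unusable stratum *exceptional*. At every other order $k$, for all $l\ge\max(k,1)$ and uniformly in $b$,

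$$m^{-1/2}(\|s_l\|+\eta\|s_l^\circ\|)\le o(1)\,\varepsilon_k,\qquad \pi^{l-1}(\|s_l\|^2+\|s_l^\circ\|^2)\le C\varepsilon_k. \tag{18}$$

For $k\le M'$ this holds because $\varepsilon_k=1$. For larger $k$ in a usable stratum, use (17), $\varepsilon_l\le\varepsilon_k$, and $m^{-1/2}\pi^{1-l}\le\omega^{-1/2}$ for $l<r$. For $M<k<L$ in an unusable stratum, only $l=L$ matters. There we use $\varepsilon_k\ge\varepsilon_r\gg\eta m^{-1/2}$ and $\pi^{L-1}\le\pi^r\le Cm^{-1/2}$, which holds because $n\pi^{2r+1}$ is bounded. In all remaining cases the left sides vanish.

By (18) and triangularity, each non-exceptional $g_k$ with $k\ge M'$ is changed by a factor $1+o(1)$. At an exceptional order, and at order zero when $M=0$, the change is $m^{-1/2}(\eta+O(|h|))$, which is eventually positive. The total mass is unchanged. The new mark distributions are absolutely continuous with respect to $\mu_b$, and $f_1\ge C^{-1}$, so continuity of $\Psi$ and the bounds on $\rho$ are preserved. The probability of $M=0<N$ changes by $o(1)$.

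Thus $P_{n,h}\in\mathcal P_{K+1}$ for each fixed $h$ and all large $n$. The transform $f_k^0$ of $P_{n,0}$ equals $(1+o(1))f_k$ at non-exceptional orders, and is at least $\eta m^{-1/2}$ at exceptional ones.

*Step 3: local asymptotic normality.* By linearity, the likelihood ratio of $P_{n,h}$ to $P_{n,0}$ for one observed block is $1+h\zeta$, where $\zeta$ has mean zero. When $k$ marks are observed, (15) gives

$$\zeta=(1+O(\pi))\,\frac{s_k+O\big(\sum_{l>k}\pi^{l-k}\|s_l\|\big)}{\sqrt m\,f_k^0}.$$

By (18), the numerator vanishes wherever the denominator does. Also $\sup|\zeta|\to0$, by (18) at non-exceptional orders and because $|\zeta|\le C/\eta$ at exceptional ones.

We now compute $n\mathbb E\zeta^2$. The remainder in the numerator vanishes at exceptional orders. At other orders, its square contributes at most

$$C\sum_{l>k}\pi^{k-1}\pi^{2(l-k)}\|s_l\|^2/\varepsilon_k\le C\sum_{l>k}\pi^{l-k}=O(\pi).$$

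Up to a factor $1+O(\pi)$, the leading terms contribute

$$\sum_{k\ge1}\pi^{k-1}\iint\frac{\rho_ys_k^2}{f_k^0}\,d\mu_b^k\,d\nu.$$

Orders $2\le k\le M$ give $O(\pi)$. Exceptional orders give at most $C\pi^r\sqrt m/\eta=o(1)$. Order one, together with the orders $M<k<r$ in usable strata, gives $(1+o(1))R_n(\beta)$ by (5). The cross terms are negligible by Cauchy–Schwarz.

Therefore $n\mathbb E\zeta^2\to\sigma^2$ by (12). Summing over the $n$ blocks, Lindeberg's theorem and a Taylor expansion yield

$$\sum\log(1+h\zeta)=h\sum\zeta-h^2\sigma^2/2+o_p(1),\qquad \sum\zeta\Rightarrow N(0,\sigma^2).$$

*Step 4: the alternatives lie in the neighbourhood.* Step 3 gives $nH^2(Q_{P_{n,h}},Q_{P_{n,0}})\le h^2n\mathbb E\zeta^2=O(1)$. To compare $P_{n,0}$ with $P_n$, we use

$$(\sqrt{q'}-\sqrt q)^2\le\min\{(q'-q)^2/q,\ |q'-q|\}.$$

At a non-exceptional order, the first bound together with (15) and (18) shows that the contribution to $nH^2$ is at most

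$$C\eta^2\sum_{l\ge\max(k,1)}\pi^{k-1}\pi^{2(l-k)}\|s_l^\circ\|^2/\varepsilon_k\le C\eta^2.$$

At an exceptional order, the second bound gives $Cn\pi^L\eta m^{-1/2}\le C\eta\pi^r\sqrt m\le C\eta$. Since $\eta^2=o(\Gamma_n)$, we have $P_{n,h}\in\mathcal N_n(\Gamma_n)$ for each fixed $h$ and all large $n$.

*Step 5: the quantile moves.* The first-order intensity under $P_{n,h}$ is $f_1+m^{-1/2}(\eta s_1^\circ+hs_1)$. By (12),

$$\iint s_1\psi\,d\mu_b\,d\nu=A_n-\int\beta G_n\,d\nu\to\sigma^2.$$

The sequence $v_n=\iint s_1^\circ\psi\,d\mu_b\,d\nu$ is bounded. Since $|s_1|+|s_1^\circ|\le Cf_1$, evaluating $\psi$ at $\theta_n+u/\sqrt m$ changes these integrals by $O(\eta^2/\sqrt m)$ for $|u|\le\eta^2$. Uniformly on that range,

$$\sqrt m\,\Psi_{P_{n,h}}(\theta_n+u/\sqrt m)=\lambda u+\eta v_n+h\sigma^2+o(1).$$

The root is $O(\eta)$, so it lies within the range. By monotonicity,

$$\sqrt m\{\theta(P_{n,h})-\theta(P_{n,0})\}\to-h\sigma^2/\lambda.$$

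The Hájek–Le Cam theorem now gives the bound with variance $(\sigma^2/\lambda)^2/\sigma^2=V^*$. ∎

*Proof of Theorem 4.1 (iii).*

In every stratum take $\beta=0$, $s_1=f_1\psi/\rho$ and $s_1^\circ=-1$, with all other prescribed functions zero. Then $\Delta_0^\circ=1/M'>0$, which is allowed once (1) is dropped, and it keeps the density at order zero nonnegative. There are no exceptional orders, and (18) is immediate. Steps 2–5 apply with $\sigma^2$ replaced by $A$. ∎

*Proof of Corollary 4.1.*

We have $n\pi^{2k-1}=m^{2k-1}/n^{2k-2}$. Hence (2) holds in all three cases, and $n\pi^{2r+1}$ is bounded in the first two.

In (i), $\varepsilon_r=\varepsilon_1=1$, so $\mathcal U$ is empty.

In (ii), the strata with $M=1$ are usable if $\sqrt m\,\varepsilon^{r-1}\to0$ and unusable if $\sqrt m\,\varepsilon^{r-1}\to\infty$. In the usable case $\varepsilon/\pi\to0$, because $\sqrt m\,\pi^{r-1}=\sqrt\omega\to\infty$. The $k$th term of $\Lambda_n$ has exact order $(\varepsilon/\pi)^{k-1}$, and the first term is $1+O(\varepsilon)$. So $\Lambda=1$ and $G=G_0$, and (3) gives $V^{DI}$.

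In (iii), $\varepsilon_r=0$, so no stratum is unusable. The same calculation gives $\Lambda=1$ and $G=G_0$ if $\varepsilon\ll\pi$, and $\Lambda=\infty$ if $\varepsilon\gg\pi$. ∎
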